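# THE SELF-LEARNING PERCEPTRON IN A LARGE WEAK COMMITTEE: DICTATORSHIP AND THE THRESHOLD FOR REACHING THE BARYCENTRIC RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-learning accelerated perceptron is considered for $n$ independent classifiers with competences $p_i$, starting from unit or zero weights. The sum $B=\sum(2p_i-1)^2$ is assumed bounded, with no term exceeding a constant multiple of the average. The following holds with probability tending to 1. If $B$ is below $\frac23\ln^2n/n$ by a constant factor, the algorithm stabilizes at a dictatorship of one classifier after $\exp((\frac34+o(1))n/\ln n)$ steps. If $B$ is above this value by a constant factor, the weights reach the barycentric direction up to sign, and they stay there when $B$ is bounded away from zero. The same method shows that the decision-directed (Sato) algorithm, with a Gaussian start and gain $n^{-a}$, $a>2$, recovers one source exactly from an orthogonal mixture of independent binary sources in polynomial time, despite its exponentially many false equilibria.

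## 1. Introduction

Let an object have class $z\in\{-1,1\}$, both values being equally likely. A committee presents the votes $Y=(y_1,\dots,y_n)$, where $y_i=zx_i$. The signs $x_i$ are independent of each other and of $z$, and $\Pr\{x_i=1\}=p_i$. Put
$$X=(x_1,\dots,x_n),\qquad \beta=(2p_1-1,\dots,2p_n-1),\qquad B=|\beta|^2 .$$
The vector $\beta$ and the rule $\operatorname{sgn}(\beta,Y)$ are called *barycentric*.

When no teacher is available, Pierce [2] proposed to judge the classifiers by the committee's own decision. The accelerated perceptron of Zuev and Ivanov [1, 3] does this by the correction
$$W_{k+1}=W_k+f_k(Y_k)Y_k,\qquad f_k(Y)=\operatorname{sgn}(W_k,Y),\tag{1}$$
where the $Y_k$ are independent copies of $Y$ and $\operatorname{sgn}0=1$. Thus the winners of each vote gain a unit of weight and the losers lose one.

A function $f$ is *stable* if its moment $\mathsf Ef(Y)Y$ is a weight vector for $f$. According to [1, Theorem 2], the sequence $f_k$ ends at a stable function. The value of self-learning depends on which one, and there may be many. For $B=0$ every majority of an odd number of the votes, taken with arbitrary signs, is stable. This gives about $3^n/2$ functions, of which only $2n$ are *dictatorships* $f=\pm y_i$.

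We show that a large committee of very weak classifiers, started from unit weights, nevertheless ends in a dictatorship. For bounded $B$ and evenly spread competences we find the exact level of $B$ at which it reaches the barycentric rule instead.

## 2. Drawbacks of the known results

Earlier work leaves this question open for the following reasons.

1. Theorem 3 of [1] places the stable functions of the positive orthant near the barycentric one, with an error $4\sqrt n\exp(-2n\min(p_i-\frac12)^4)$. This is informative only for advantages $p_i-\frac12$ of order at least $n^{-1/4}$.
2. The guarantees for one step of iterative weighted voting [4] and for self-training [5] assume an initial rule that is already reliable. Random starts have been treated for Gaussian mixtures [6], where the mean dynamics has no false attractors.
3. For $B=0$ the stable functions are threshold functions having their Chow parameters as weights [7]. They are also equilibria of the decision-directed equalizer [8], for which a dictatorship is the desired outcome. Mazo [9] found false minima of this algorithm. The global convergence theorem of [10] does not cover discrete inputs, for which convergence can fail [11]. Evidence that the algorithm can succeed from a bad start was given in [12], but we know of no proof that the false minima are avoided.
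4. The principle that the largest coordinate wins is familiar from source separation by kurtosis, which has no false extrema [13]. The time scale $n^3$ is known for smooth contrasts and one non-Gaussian direction in Gaussian noise [14, 15]. These arguments do not apply to (1), whose drift is piecewise constant and depends on the arithmetic of the weights.

## 3. Accelerated perceptron in a large committee

Fix $K\ge1$ and let $n\to\infty$. The competences may depend on $n$ and may be less than $1/2$. We assume
$$B\le K,\qquad \max_i|\beta_i|\le K\sqrt{B/n},\qquad W_0\in\{-1,0,1\}^n.\tag{2}$$
The start $W_0=(1,\dots,1)$ is simple majority. "With high probability" (w.h.p.) means with probability tending to 1.

**Theorem 1** *Let (2) hold and $\limsup nB/\ln^2n<2/3$. Then w.h.p. the sequence $f_k$ stabilizes at a dictatorship, and the step $\tau$ at which it stabilizes satisfies*
$$\ln\tau=\Big(\frac34+o(1)\Big)\frac n{\ln n}.$$
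*If $B>0$, then w.h.p. also $\sup_{k\ge n}|\cos(W_k,\beta)|=o(1)$.*

**Theorem 2** *Let (2) hold and $\liminf nB/\ln^2n>2/3$. Then w.h.p. there is a step $T\ge n$, with $\ln T=O(B^{-1}\ln n)$, at which $|\cos(W_T,\beta)|=1-o(1)$. If also $B\ge1/K$, this holds for all $k\ge T$ simultaneously, with the same sign of the cosine.*

For equal competences $p\ge\frac12$ the threshold is
$$p=\frac12+\frac{\ln n}{\sqrt6\,n}.$$
Below it self-learning does harm: majority has an advantage of order $(p-\frac12)\sqrt n$, and the final rule has at most $p-\frac12$. Near the threshold all these advantages are small. For constant $B$, Theorem 2 and the central limit theorem show that the error tends to that of the optimal rule, up to an exchange of the two classes.

We do not determine the sign in Theorem 2. When $B\to0$ above the threshold, we make no claim about the steps after $T$.

With a constant gain the time becomes polynomial. Let the $Y_k$ be independent and uniform on $\{-1,1\}^n$, and let only $OY_k$ be observed, where $O$ is an unknown orthogonal matrix. The decision-directed algorithm is
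$$\widehat W_{k+1}=\widehat W_k+\gamma(\operatorname{sgn}S_k-S_k)\,OY_k,\qquad S_k=(\widehat W_k,OY_k).$$

**Theorem 3** *Fix $a>2$ and $b>a+1$. Let $\gamma=n^{-a}$ and $\widehat W_0\sim\mathcal N(0,I/n)$. Then w.h.p. there are an index $i$, a sign, and a step $\tau=(\frac34+o(1))n^{a+1}/\ln n$ such that $\operatorname{sgn}(\widehat W_k,OY)=\pm y_i$ for all $Y$ and all $\tau\le k\le n^b$. No source is recovered exactly before step $(1-o(1))\tau$.*

The main point of the proofs is that the weights avoid all vectors with arithmetic structure for a very long time (Sections 4 and 5). Away from such vectors the drift is smooth. Its cubic term favours the largest weight, another term favours $\beta$, and the threshold comes from the competition between them (Section 8).

**Notation.** Put
$$\ell=\ln n,\quad L=\ln\ell,\quad A=L^{1/4},\quad c=\sqrt{2/\pi},\quad F(m)=c\int_0^me^{-x^2/2}dx .$$
Constants $C$ depend only on the fixed parameters and margins in the hypotheses, and $n$ is large. The symbol $\tilde O$ hides a power of $\ell$. Error terms for vectors refer to the Euclidean norm. Powers of vectors are coordinatewise, and $\Delta a_k=a_{k+1}-a_k$.

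Let $u=\beta/\sqrt B$, or $u=(1,\dots,1)/\sqrt n$ if $B=0$. For a vector $W$ write
$$r=|W|,\quad w=W/r,\quad m=(\beta,w),\quad \mu=\|w\|_\infty,\quad \rho=\sum w_i^4,$$
so that $1/n\le\rho\le\mu^2$. An index $k$ on these quantities refers to $W_k$.

The drift of (1) is $M(W)=\mathsf E\operatorname{sgn}(W,Y)Y$. Ties contribute nothing, so $M(W)=\mathsf E\operatorname{sgn}(W,X)X$ with $\operatorname{sgn}0$ read as 0. Put $\zeta_k=\Delta W_k$, $\xi_k=\zeta_k-M(W_k)$ and $\eta_k=|(w_k,Y_k)|$.

For unit $v$, the variable $(v,X)$ is subgaussian, with bounded mean and variance at least $1/2$. Hence $|M|\le C$ and $(M,w)=\mathsf E|(w,X)|\ge1/C$. If $v_k$ are predictable vectors with nonrandom bounds $|v_k|\le b_k$, Azuma's inequality gives
$$\Pr\Big\{\sup_l\Big|\sum_{k<l}(v_k,\xi_k)\Big|>t\Big(\sum b_k^2\Big)^{1/2}\Big\}\le2e^{-t^2/C}.\tag{3}$$
The same holds for the centred variables $\eta_k$.

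Since $r_{k+1}^2=r_k^2+2r_k\eta_k+n$, we have $r_k\ge\sqrt{kn}$ and $\eta_k\le\Delta r_k\le\eta_k+n/(2r_k)$. So there is a constant $C_0$ such that, with probability $1-O(n^{-10})$, for all $k\ge1$
$$(k+\sqrt{kn})/C_0\le r_k\le C_0(k+\sqrt{kn}).\tag{4}$$

## 4. Regular weight vectors

**Definition 1** *A vector $W$ is resonant if $\sum_i\sin^2(\theta W_i)<n/L$ for some $\theta\in[\sqrt n/r,\,1/L]$.*

**Definition 2** *A vector $W$ is regular if it is not resonant, $\mu\le L^{-2}$ and $2L\sqrt n\le r\le e^{n/L^2}$.*

Measuring arithmetic structure in this way and counting the structured vectors are ideas of Littlewood–Offord theory [16]. That unstructured coefficients improve the normal approximation is shown in [17].

Put $\omega(W)=\Pr\{|(W,Y)|<n\}$.

**Lemma 1** *For regular $W$ there is a number $\lambda=ce^{-m^2/2}+O(\rho)$ such that*
$$M(W)=\lambda w+\frac c3w^3+F(m)\beta+R+J,\qquad \omega(W)=\frac{n\lambda}r+O\Big(\frac Lr+\frac{n^3}{r^3}\Big),$$
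*where $|J|\le C(L/r)^{3/4}$ and*
$$|R_i|\le C(\mu^2+m^2)|w_i|^3+C\sqrt{B/n}\,(w_i^2+\rho).$$
*In particular $|R|\le C(\mu^2+m^2)\mu^2+C\sqrt B\rho$.*

It is essential that the same $\lambda$ occurs in both formulas.

*Proof.* The characteristic function of $(w,X)$ is $\phi=\prod\phi_j$, where $\phi_j(t)=\cos tw_j+\mathrm i\beta_j\sin tw_j$. We have $|\phi_j(t)|\le\exp(-\frac14\sin^2tw_j)$. Put $\mathcal D(t)=\sum\sin^2tw_j$.

For $t\le L^2$ we have $\mathcal D(t)\ge t^2/2$. For $\sqrt n\le t\le r/L$ we have $\mathcal D(t)\ge n/L$. For $L^2\le t\le\sqrt n$ take $l=\lceil\sqrt n/t\rceil$. The inequality $|\sin lx|\le l|\sin x|$ gives $\mathcal D(t)\ge\mathcal D(lt)/l^2\ge t^2/(4L)\ge t$. Therefore $\phi$, and also $\phi$ with one factor omitted, is bounded in modulus by
$$Ce^{-t/4}\ \text{ on }[0,\sqrt n],\qquad r^{-10}\ \text{ on }[\sqrt n,r/L].\tag{5}$$

Compare $\phi_j$ with $\exp(\mathrm i\beta_jtw_j-t^2w_j^2/2)$, whose modulus obeys the same bound. They differ by $O(\beta_j^2t^2w_j^2+t^4w_j^4)$. Since $\beta_j^2\le C/n\le C\rho$, replacing the factors one at a time yields
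$$|\phi(t)-e^{\mathrm imt-t^2/2}|\le C\rho(t^2+t^4)e^{-t/4},\qquad 0\le t\le\sqrt n.\tag{6}$$

Let $\kappa$ be the characteristic function of the density proportional to $(\sin(x/4)/x)^4$. It vanishes outside $[-1,1]$, and $1-\kappa(s)=O(s^2)$. The smoothed sign
$$\operatorname{sgn}_Lx=\frac2\pi\int_0^{1/L}\kappa(L\theta)\frac{\sin\theta x}\theta\,d\theta$$
differs from $\operatorname{sgn}x$ by at most $C/(1+x^2/L^2)$. Let $S=(W,X)$. Esseen's concentration inequality [18, Chapter III] and (5) give
$$\sup_x\Pr\{x\le S\le x+L\}\le CL\int_0^{1/L}|\phi(r\theta)|\,d\theta\le CL/r.$$
Hence $\mathsf E|(\operatorname{sgn}_L-\operatorname{sgn})(S-x)|\le CL/r$ for every $x$.

By Hölder's inequality with exponents $4/3$ and 4, applied in each direction, smoothing changes $M$ by $O((L/r)^{3/4})$. By (5) we may then discard $t=r\theta>\sqrt n$ and replace $\kappa$ by 1, at a further cost $O(L^2/r^2)$. So, up to a vector $J$ as stated,
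$$M_j=\frac2\pi\int_0^{\sqrt n}\operatorname{Im}\Big[(\beta_j\cos tw_j+\mathrm i\sin tw_j)\prod_{l\ne j}\phi_l(t)\Big]\frac{dt}t .$$
For all real $x$,
$$\beta_j\cos x+\mathrm i\sin x=(\cos x+\mathrm i\beta_j\sin x)\Big(\beta_j+\mathrm ix+\frac{\mathrm ix^3}3\Big)+O(|x|^5+|\beta_j|x^2+\beta_j^2|x|).$$
Substitute $x=tw_j$. By (6), the coefficients of $\beta_j$, $w_j$ and $w_j^3$ in $M_j$ are respectively
$$F(m)+O(\rho),\qquad \lambda:=\frac2\pi\int_0^{\sqrt n}\operatorname{Re}\phi\,dt=ce^{-m^2/2}+O(\rho),\qquad \frac c3+O(\rho+m^2).$$
Since $\beta_j^2|w_j|\le C|\beta_j|(\rho+w_j^2)$, the remaining terms obey the bound for $R_j$.

The same smoothing applied to $\frac12(\operatorname{sgn}(S+n)-\operatorname{sgn}(S-n))$ gives
$$\omega(W)=\frac2\pi\int_0^{\sqrt n}\frac{\sin(tn/r)}t\operatorname{Re}\phi(t)\,dt+O(L/r).$$
It remains to use $|\sin x-x|\le|x|^3$. ∎

**Lemma 2** *For $R_0\le e^n$, the set of resonant vectors with $|W|\le R_0$ contains at most $(CR_0/\sqrt{nL})^n$ integer points. Its volume obeys the same bound.*

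*Proof.* The function $(\sum\sin^2\theta W_i)^{1/2}$ is $R_0$-Lipschitz in $\theta$. So each vector of the set has $\sum\sin^2\theta W_i\le2n/L$ at one of at most $R_0$ fixed points $\theta\in[\sqrt n/R_0,1/L]$. For one such $\theta$ the number of vectors is at most
$$e^{3n}\Big(\sum_{x\in\mathbb Z}\exp(-nx^2/R_0^2-L\sin^2\theta x)\Big)^n .$$
The sum of $\exp(-L\sin^2\theta x)$ over one period is at most $C/(\theta\sqrt L)$. The maxima of $\exp(-nx^2/R_0^2)$ over the periods add up to at most $C\theta R_0/\sqrt n$. So the inner sum is at most $CR_0/\sqrt{nL}$. For the volume, replace the sum by an integral. ∎

## 5. Absence of resonance

The next lemma is a discrete form of Liouville's formula. It says that self-learning spreads the distribution of the weights at the rate $\omega$.

**Lemma 3** *For all $k\ge j$ and all $W$,*
$$\mathsf E\Big[\exp\Big(\sum_{j<l\le k}\omega(W_l)\Big);\ W_k=W\Big]\le\max_U\Pr\{W_j=U\}.$$

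*Proof.* The law of $Y$ is symmetric. So the step from $W-y$ to $W$ has probability $2\Pr\{Y=y\}$, $\Pr\{Y=y\}$ or 0, according as $(W-y,y)=(W,y)-n$ is positive, zero or negative. The probabilities of all steps into $W$ therefore add up to at most $1-\omega(W)\le e^{-\omega(W)}$. Induction on $k$ finishes the proof. ∎

We now remove the linear part of the drift. Let $k_1=\lceil4L^2\rceil$, so that $r_k\ge2L\sqrt n$ for $k\ge k_1$. Put
$$\Pi_{k_1}=n,\qquad \Pi_{k+1}=\Pi_k(1+\lambda_k/r_k),\qquad V_k=W_k/\Pi_k,\qquad Q_k=(V_k,u).$$
These are defined up to the first step $T\ge k_1$ at which $W_k$ is not regular, or $|V_k|>A$, or (4) fails. Always $T\le e^{2n/L^2}$. For $k_1\le k<T$ we have
$$\Pi_{k+1}\ge\max(n,r_k/A)\ge(n+k)/(CA).\tag{7}$$

**Lemma 4** *With probability $1-O(n^{-10})$ the vector $W_T$ is not resonant, and*
$$\mu_T>L^{-2},\quad\text{or}\quad|V_T|>A,\quad\text{or}\quad r_T>e^{n/L^2}.\tag{8}$$

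*Proof.* Each path of $k$ steps is at most $2^k$ times as likely as it is for the random walk with steps $Y_j$. Given the classes of the objects, that walk has independent coordinates, with atoms at most $C/\sqrt k$. Thus
$$\Pr\{W_k=W\}\le(C/\sqrt k)^n\qquad(1\le k\le n).$$
By (4) and Lemma 2, the event that $T=k\le n$ and $W_k$ is resonant has probability at most $(C/\sqrt L)^n$.

Let $T=k>n$. By (4) we have $\Pi_{n+1}\le Cn$. Lemma 1 and (7) give
$$\sum_{n<l<k}\omega(W_l)\ge n\ln\frac{\Pi_k}{\Pi_{n+1}}-C\sum_{n<l<k}\Big(\frac Ll+\frac{n^3}{l^3}\Big)\ge n\ln\frac k{An}-Cn .$$
Lemma 3 with $j=n$ now gives $\Pr\{T=k,\ W_k=W\}\le(CA\sqrt n/k)^n$. Here $r_k\le Ck$, so at most $(Ck/\sqrt{nL})^n$ resonant values are possible.

In total, $W_T$ is resonant with probability at most $e^{2n/L^2}(CA/\sqrt L)^n\le e^{-n}$. Together with (4) this leaves only the alternatives (8). ∎

Put $h_k=c/(\Pi_{k+1}|V_k|)=c/(r_k+\lambda_k)$ and $\chi_k=F(m_k)/(cm_k)$, with $\chi_k=1$ if $m_k=0$. Then $\max(1/C,1-m_k^2)\le\chi_k\le1$. For $k_1\le k<T$, Lemma 1 becomes
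$$\Delta V_k=h_k\Big[\frac{V_k^3}{3|V_k|^2}+\chi_kBQ_ku+\frac{|V_k|}cR_k\Big]+\frac{\xi_k+J_k}{\Pi_{k+1}}.\tag{9}$$
By (4) and (7),
$$\sum_{k_1\le j<T}\frac{|J_j|}{\Pi_{j+1}}=\tilde O(n^{-3/4}),\qquad \sum_{k\le j<T}\Pi_{j+1}^{-2}\le\frac{CA^2}{n+k}.\tag{10}$$

## 6. The initial stage

Let $k_2=\lceil n\ell^8\rceil$. Consider the martingale $N_k=\sum_{k_1\le j<\min(k,T)}\xi_j/\Pi_{j+1}$ and its final value $G=N_T=(g_1,\dots,g_n)$.

**Lemma 5** *W.h.p. $T>k_2$, and $(w_k,u)=o(1)$ uniformly for $n\le k\le k_2$. Moreover, w.h.p. the following hold, once the classifiers are renumbered so that $|g_1|$ is largest.*

*(a) $|G|\asymp1$, $g_1^2=(2+o(1))|G|^2\ell/n$, and $|g_i|\le(1-\ell^{-2})|g_1|$ for $i>1$. Also $\sum g_i^4\le L^2/n$, and at most $n^{2/3}$ indices have $g_i^2>g_1^2/2$.*

*(b) $L^{-1}n^{-1/2}\le|Q_{k_2}|=\tilde O(n^{-1/2})$. The vector $D=V_{k_2}-N_{k_2}$ satisfies $|D|\le CL^3|Q_{k_2}|$ and $\|D\|_\infty=\tilde O(n^{-3/4})$.*

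*(c) $|\sum_iu_i\varphi(g_i/g_1)|\le L\ell^{-1/2}\|\varphi\|_{C^3}$ for every odd $\varphi\in C^3[-1,1]$.*

*(d) For all $k\ge k_2$, each of $\|N_k-G\|_\infty$, $|(N_k-G,u)|$ and $|\sum_{k_2\le j<k}(w_j,\Delta N_j)|$ is at most $\ell^{-3}n^{-1/2}$. For all $k\ge n^4$, $|N_k-G|\le1/n$.*

*Proof.* Part (d) follows from (3), (7) and a union bound over the coordinates. In Steps 1 and 2 we take $k_1\le k\le\min(T,k_2)$, and all estimates hold with probability $1-O(n^{-10})$.

*Step 1: rough bounds.* Lemma 1 gives
$$\|M\|_\infty\le C\mu+|J|,\qquad |(M,u)|\le C|(w,u)|+C\mu^2+|J|.$$
Since $\sum_{k_1\le j\le k_2}1/r_j\le CL$, Gronwall's inequality costs only a power of $\ell$. With (3) we obtain first $\|W_k\|_\infty=\tilde O(\sqrt k)$ and then $(W_k,u)=\tilde O(\sqrt n)$. Therefore
$$\mu_k=\tilde O(n^{-1/2}),\qquad (w_k,u)=\tilde O(k^{-1/2}),\qquad Q_k=\tilde O(n^{-1/2}).$$
For $k<T$ it follows that $\lambda_k$, $c\chi_k$ and the conditional mean $(M(W_k),w_k)$ of $\eta_k$ all equal $c+\tilde O(1/k+n^{-3/8})$.

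*Step 2: the norm is almost nonrandom.* Define
$$\bar r_0=r_0,\quad \bar r_{k+1}^2=\bar r_k^2+2c\bar r_k+n,\qquad \bar\Pi_{k_1}=n,\quad\bar\Pi_{k+1}=\bar\Pi_k(1+c/\bar r_k).$$
By Taylor's formula, $d_k=r_k-\bar r_k$ satisfies
$$d_{k+1}=\theta_kd_k+\theta_k'(\eta_k-c)+O((\eta_k-c)^2/\sqrt n)$$
with predictable $\theta_k,\theta_k'\in[0,1]$. Summation by parts and Azuma's inequality give $d_k=\tilde O(\sqrt k+kn^{-3/8})$. Hence $r_k/\bar r_k$ and $\Pi_k/\bar\Pi_k$ are $1+\tilde O(n^{-3/8})$.

At each step $(\bar r_k/\bar\Pi_k)^2$ increases by $(n-c^2)/\bar\Pi_{k+1}^2$, that is, by a factor at most $1+n/\bar r_k^2$. It is of order 1 at $k=n$, and so it stays of order 1 afterwards. Thus $|V_k|\le C$, none of the alternatives (8) holds, and $T>k_2$. We also get
$$\nu:=\sum_{k_1\le k<k_2}\bar\Pi_{k+1}^{-2}\asymp1/n,\qquad |V_{k_2}|^2=(1+o(1))n\nu .$$

*Step 3: part (b).* Put $H_k=\prod_{k_1\le j<k}(1+cB/\bar r_j)\ge1$. Take the inner product of (9) with $u$, and replace the coefficients by their nonrandom approximations from Steps 1 and 2. By (3) and (10), w.h.p.
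$$\frac{Q_{k_2}}{H_{k_2}}=\frac{(W_0,u)}n+\sum_{k_1\le k<k_2}\frac{(\xi_k,u)}{H_{k+1}\bar\Pi_{k+1}}+\tilde O(n^{-3/4}).$$
The coefficients in the sum are nonrandom and at most $1/n$, and their squares have a sum of order $1/n$. The conditional variance of $(\xi_k,u)$ is $\mathsf E(Y,u)^2-\tilde O(1/k+n^{-3/4})$. By the martingale central limit theorem, the sum is asymptotically normal with variance of order $1/n$. So $|Q_{k_2}|\ge L^{-1}n^{-1/2}$ w.h.p.

Summing (9) gives $D=V_{k_1}+\alpha u+\tilde O(n^{-3/4})$ for a scalar $\alpha$. Here $\|V_{k_1}\|_\infty\le5L^2/n$, and w.h.p. $|(N_{k_2},u)|\le Ln^{-1/2}$. Hence $|\alpha|\le|Q_{k_2}|+CL^2n^{-1/2}$, and (b) follows.

*Step 4: part (a).* Put $Z=N_{k_2}/\sqrt\nu$ and fix $i\ne j$ in the original numbering. Given the past, the signs $\zeta_{k,i},\zeta_{k,j}$ have means $\tilde O(n^{-3/8})$, and their product has mean $\beta_i\beta_j$. So they can be coupled with two fair signs, independent of each other and of the past, with disagreement probability $\tilde O(n^{-3/8})$.

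Let $Z_i',Z_j'$ be the sums of these fair signs with coefficients $1/(\bar\Pi_{k+1}\sqrt\nu)$. They are independent. The difference $Z_i-Z_i'$ is a martingale sum with increments $O(n^{-1/2})$, and on the event of Steps 1 and 2 its conditional variances add up to $\tilde O(n^{-3/8})$. By Freedman's inequality [19], $|Z_i-Z_i'|\le n^{-1/8}$ with probability $1-O(n^{-10})$, and likewise for $j$.

We use Cramér's theorem in the following form [20, Proposition 4.5]. For a sum of independent centred variables bounded by $\delta$, with total variance 1, the ratio of the tail at $x$ to the normal tail is $1+O((1+x^3)\delta)$ for $0\le x\le\delta^{-1/3}$. With $\Psi=1-F$ this gives
$$\Pr\{|Z_i|\ge x,\ |Z_j|\ge y\}=\Psi(x)\Psi(y)(1+\tilde O(n^{-1/8})),\qquad 0\le x,y\le2\sqrt\ell .$$

Define $x_0=(1+o(1))\sqrt{2\ell}$ by $n\Psi(x_0)=L$. First and second moments show that w.h.p. $x_0\le\max|Z_i|\le\sqrt{2\ell}$, and that at most $n^{2/3}$ indices have $Z_i^2>0.8\ell$. Cover $[x_0-1/\ell,\sqrt{2\ell}]$ by intervals of length $2/\ell$ with spacing $1/\ell$. The expected number of pairs $|Z_i|,|Z_j|$ in a common interval is $O(L^2\ell^{-1/2})$. So w.h.p. the largest $|Z_i|$ exceeds the next by at least $1/\ell$.

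By (d), $\|G/\sqrt\nu-Z\|_\infty=O(\ell^{-3})$. By (b) and (d), $|G|^2=(1+o(1))n\nu$. Finally $\mathsf Eg_i^4\le CL/n^2$ by (3) and (7). These facts give (a).

*Step 5: part (c).* Put $\Sigma_k(\theta)=\sum_iu_i\sin(\theta\sqrt{n/\ell}\,N_{k,i})$ and $t_k=\theta\sqrt{n/\ell}/\Pi_{k+1}$. A sign $\zeta$ with mean $p$ satisfies
$$|\mathsf Ee^{\mathrm it(\zeta-p)}-\cos t|\le2t^2|p|,$$
as one sees by differentiating in $p$. Since $\sum|u_iM_i|\le C$, the conditional mean of $\Sigma_{k+1}$ is $\Sigma_k\cos t_k+O(t_k^2)$.

Given the past, $\Sigma_{k+1}$ is an affine function of the sign vector $\zeta_k$, with coefficients at most $|u_it_k|$. So its conditional variance is $O(t_k^2)$. Summing with the help of (7), we get
$$(\mathsf E\Sigma_T(\theta)^2)^{1/2}\le CA\ell^{-1/2}(|\theta|+\theta^2).$$
Hence w.h.p. $\int\Sigma_T(\theta)^2(1+\theta^6)^{-1}d\theta\le L/\ell$.

Since $|g_1|\sqrt{n/\ell}\asymp1$, the function $\varphi(x\sqrt{\ell/n}/g_1)$ has an odd extension to $\mathbb R$ with Sobolev $H^3$ norm at most $C\|\varphi\|_{C^3}$. Write this extension as a sine integral and apply the Cauchy–Schwarz inequality. This gives (c). ∎

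## 7. The final stage

Near the end of the process a rough formula for the drift suffices, and it needs no regularity. A prime will denote the coordinates $2,\dots,n$.

**Lemma 6** *For a unit vector $w\in\mathbb R^n$,*
$$M(w)=ce^{-m^2/2}w+F(m)\beta+O(\|w\|_3^{3/2}).$$
*If $W$ has first coordinate $y$ and $W'=v$ is a unit vector, then*
$$M(W)=(F(y),\ ce^{-y^2/2}v)+O(\|v\|_3^{3/2}+\sqrt B).$$

*Proof.* The vector $M$ is a subgradient of the convex function $\Phi(W)=\mathsf E|(W,X)|$. Let $\psi(p,q)=\mathsf E|p+q\mathcal N|$ with $\mathcal N$ standard normal. Its gradient is $(F(p/q),ce^{-p^2/2q^2})$, and its second derivatives are bounded for $q\ge1/2$.

For independent centred variables with total variance 1, the Wasserstein distance of their sum from $\mathcal N$ is at most the sum of their third absolute moments [21]. Hence, for $|d|\le1/2$,
$$\Phi(w+d)=\psi((\beta,w+d),|w+d|)+O(\|w\|_3^3+|d|^3).$$
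The subgradient inequality gives
$$(M(w)-ce^{-m^2/2}w-F(m)\beta,\ d)\le C(\|w\|_3^3+|d|^2).$$
Taking $|d|=\frac12\|w\|_3^{3/2}$ in the worst direction proves the first formula.

For $\beta=0$ the second formula follows in the same way, with the first coordinate as $p$ and the norm of the others as $q$. The $\chi^2$ divergence of the law of $X$ from the uniform law is $\prod(1+\beta_i^2)-1\le CB$. So passing to general $\beta$ changes $M$ by $O(\sqrt B)$. ∎

The next lemma is deterministic. Put $\varepsilon=\ell^{-1}n^{-1/2}$.

**Lemma 7** *Let $B\le\ell^2/n$ and $\frac12\le\vartheta\le1$. Suppose that on an interval of steps beginning at $T$*
$$U_T=W_T,\quad U_{k+1}=\vartheta U_k+M(W_k),\quad |U_k|\ge n,\quad |U_k-W_k|\le\varepsilon|U_k|.$$
*Suppose also that $L^{-2}\le|w_{T,1}|\le2L^{-2}$ and $\|w_T'\|_\infty=\tilde O(n^{-1/2})$. Then $\operatorname{sgn}(W_k,Y)=y_1\operatorname{sgn}w_{T,1}$ for all $Y$ whenever $\sum_{T\le j<k}1/|U_j|\ge\ell^2$. If $(w_T,u)=o(1)$, then $(w_k,u)=o(1)$ uniformly on the interval.*

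*Proof.* We may assume $w_{T,1}>0$. Put $q_k=U_{k,1}/|U_k'|$ and $v_k=U_k'/|U_k'|$, and fix a large constant $q^*$.

While $L^{-2}\le q_k\le q^*$ and $|v_k-v_T|\le n^{-1/5}$, we have $\|v_k\|_3=\tilde O(n^{-1/6})$. Lemma 6 then gives
$$M(W_k)=(F(q_k),\ ce^{-q_k^2/2}v_k)+\tilde O(n^{-1/4}).$$
With $t_k=1/(\vartheta|U_k'|)=O(1/n)$ it follows that $|\Delta v_k|=t_k\tilde O(n^{-1/4})$ and
$$\Delta q_k=t_k\big(F(q_k)-cq_ke^{-q_k^2/2}+\tilde O(n^{-1/4})\big)\ge t_kL^{-6}/C.$$
Here we used $F(q)-cqe^{-q^2/2}=c\int_0^qx^2e^{-x^2/2}dx$. So $q_k$ passes $q^*$ while $\sum t_k=O(L^6)$, and until then $|v_k-v_T|=\tilde O(n^{-1/4})$.

Now let $b_k=|U_k'|/U_{k,1}\le1/q^*$. By the fourth moment bound, the decision differs from $y_1$ with probability at most $C(b_k+\varepsilon)^4$. The moment of the dictatorship is within $|\beta_1|\sqrt B\le\varepsilon^2$ of $\mathbf e_1=(1,0,\dots,0)$. By the Cauchy–Schwarz inequality,
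$$\delta_k:=|M(W_k)-\mathbf e_1|\le C(b_k+\varepsilon)^2,$$
with $C$ independent of $q^*$. Also
$$\Delta b_k\le\frac{\delta_k-b_k(1-\delta_k)}{\vartheta U_{k,1}+1-\delta_k}.$$
For large $q^*$ this gives $b_{k+1}\le b_k(1-1/(4|U_k|))$ if $b_k\ge\varepsilon$, and $b_{k+1}\le2\varepsilon$ otherwise. Once $\sum1/|U_j|$ has grown by a further $4\ell$, we have $b_k\le2\varepsilon$ for good. Then $\|W_k'\|_1\le C\varepsilon\sqrt n\,W_{k,1}<W_{k,1}$, so the first classifier is a dictator.

In the first phase $|(w_k,u)|\le|(w_T,u)|+o(1)$. In the second $|(w_k,u)|\le1/q^*+o(1)$. Since $q^*$ is arbitrary, the last assertion follows. ∎

## 8. Competition between the leader and the barycentric vector

We work on the events of Lemmas 4 and 5. For $k_2\le k\le T$ put
$$s_k=\sum_{k_2\le j<k}h_j,\qquad \sigma_k=\sum_{k_2\le j<k}\frac{2h_j}{3|V_j|^2},\qquad I_k=\sum_{k_2\le j<k}h_jB|Q_j|,\qquad s^*=\frac{3n}{4\ell}.$$
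We have $\Delta\ln\Pi_j=h_j(e^{-m_j^2/2}+o(1))$ and $\Pi_k=r_k/|V_k|$. So, whenever $|V_k|\ge1/C$,
$$\ln k\le2s_k+C\ell,\qquad\text{and}\qquad\ln k=(1+o(1))s_k+O(\ell)\ \text{ if }B\to0.\tag{11}$$

The cubic term of (9) alone corresponds to the equation $d\bar V/d\sigma=\bar V^3/2$. We compare $V_k$ with its solution starting from $G$:
$$\bar V_{k,i}=\frac{g_i}{\sqrt{1-\sigma_kg_i^2}},\qquad \Gamma_k=\frac1{1-\sigma_kg_1^2},\qquad D_k=V_k-\bar V_k-(N_k-G).$$
Then $D_{k_2}$ is the vector $D$ of Lemma 5(b). Call a step $j<T$ *good* if
$$\sigma_jg_1^2\le1-\ell^{-10},\qquad \|D_j\|_\infty\le|g_1|,\qquad |V_j|\ge|G|/2,\qquad Bs_j\le\ell.$$

**Lemma 8** *Let all steps $j$ with $k_2\le j<k$ be good. Then*
$$|V_k|\ge|G|-o(1),\qquad \sigma_kg_1^2\le(1+o(1))s_k/s^*,\tag{12}$$
$$\|D_k\|_\infty\le C\Gamma_k^C\big(I_kn^{-1/2}+\tilde O(n^{-3/4})\big).\tag{13}$$
*For $k_2\le j<k$ we have, with some $\epsilon_j\ge0$ of sum $\tilde O(n^{-3/4})$,*
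$$|D_{j+1}|\le(1+C\Delta\ln\Gamma_j)|D_j|+h_j\big((1+o(1))B|Q_j|+CA\sqrt B\rho_j\big)+\epsilon_j.\tag{14}$$

*Proof.* Since $h_j\le C/j$, we have $1\le\Gamma_k\le2\ell^{10}$, $s_k\le CA^2\sigma_k\le n$ and $Bs_k\le2\ell$. Hence $s_k\sqrt B=\tilde O(\sqrt n)$ and $I_k=\tilde O(1)$. At a good step $\|V_j\|_\infty\le3\Gamma_j^{1/2}|g_1|=\tilde O(n^{-1/2})$. So Lemma 1 gives
$$|V_j||R_j|\le\tilde O(n^{-2})+B|Q_j|\tilde O(n^{-1})+CA\sqrt B\rho_j,\tag{15}$$
$$|V_j|\|R_j\|_\infty\le(n^{-1}+B|Q_j|+\sqrt B)\,\tilde O(n^{-3/2}).$$
In particular $\sum h_j|V_j||R_j|=\tilde O(n^{-1/2})$.

By convexity, $\Delta|V_j|\ge(w_j,\Delta V_j)$. The first two terms in the bracket of (9) have a nonnegative inner product with $w_j$. So (10) and Lemma 5(b),(d) give the first part of (12). Applying this at each earlier step and using Lemma 5(a) gives the second part.

Now subtract $\Delta\bar V_j+\Delta N_j$ from (9). The errors in the approximation $\Delta\bar V_j\approx\frac12\bar V_j^3\Delta\sigma_j$ add up to $O(1/n)$, since $\Delta\sigma_j\le C/j$. In every coordinate,
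$$|V_{j,i}^3-\bar V_{j,i}^3|\,\Delta\sigma_j\le C\Gamma_jg_1^2\Delta\sigma_j|V_{j,i}-\bar V_{j,i}|\le C\Delta\ln\Gamma_j\,(|D_{j,i}|+|N_{j,i}-g_i|).$$
Treating $j<n^4$ and $j\ge n^4$ separately, Lemma 5(d) gives
$$\sum_{k_2\le j<k}h_j|N_j-G|\le C\ell.\tag{16}$$
As $\Delta\ln\Gamma_j=\tilde O(h_j/n)$, the terms with $N_j-G$ contribute $\tilde O(1/n)$ in total. In the Euclidean norm we obtain (14). In the maximum norm we obtain (13) by Gronwall's inequality, since $\|u\|_\infty\le K/\sqrt n$. ∎

### Proof of Theorem 1

Note that $\frac23\ell^2/n=\ell/(2s^*)$. So $Bs^*\le(\frac12-2\delta)\ell$ for some fixed $\delta\in(0,\frac14)$.

*Separation of the leader.* Let $k_3$ be the first step with $\sigma_kg_1^2>1-\ell^{-10}$. We prove by induction that, for $k\le\min(k_3,T)$,
$$|D_k|\le n^{-\delta},\qquad\|D_k\|_\infty\le n^{-1/2-\delta/2}.\tag{17}$$
Assume this for all $j<k$. Splitting the indices at $g_i^2=g_1^2/2$ and using Lemma 5(a), we get
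$$0\le|\bar V_j|^2-|G|^2=\sum_i\frac{\sigma_jg_i^4}{1-\sigma_jg_i^2}\le\frac{2\sum g_i^4}{g_1^2}+n^{2/3}\tilde O(1/n)=o(1).$$
Hence $|V_j|=|G|+o(1)$ and $s_k=(1+o(1))\sigma_kg_1^2s^*$. In particular the steps before $k$ are good.

Apply Lemma 5(c) to $\varphi(x)=x(1-\sigma_jg_1^2x^2)^{-1/2}$. This gives $(\bar V_j,u)=\tilde O(n^{-1/2})$, so $|Q_j|\le|D_j|+\tilde O(n^{-1/2})$. Then (14) yields
$$|D_k|\le\Gamma_k^C\,e^{(1+o(1))Bs_k}\,\tilde O(n^{-1/2})\le n^{-2\delta+o(1)}.$$
Also $I_k\le C\ell n^{-\delta}$, and (13) completes the induction.

By (11) and (17), none of the alternatives (8) occurs at these steps. So $k_3<T$ and $s_{k_3}=(1+o(1))s^*$. For $i>1$ we have $1-\sigma_{k_3}g_i^2\ge\ell^{-2}$. Therefore
$$|V_{k_3,1}|\ge\ell^5n^{-1/2},\qquad\|V_{k_3}'\|_\infty\le C\ell^{3/2}n^{-1/2}.$$

*Growth of the leader.* We claim that, for $k_3\le k\le T$,
$$|V_{k,1}|\ge\tfrac12\ell^5n^{-1/2},\qquad\|V_k'-V_{k_3}'\|_\infty\le\ell^{-2}n^{-1/2}.\tag{18}$$
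Assume this for $k_3\le j<k$. Then $\mu_j=|w_{j,1}|\le L^{-2}$ and $|V_j|=|G|+o(1)$. The last term of (9), summed from $k_3$, is at most $3\ell^{-3}n^{-1/2}$ in each coordinate. Let $\alpha_j$ be $V_{j,1}$ with this sum removed.

Since $B\le\ell^2/n$, the cubic term dominates the first coordinate of the bracket in (9), and
$$\Delta\alpha_j=(1+o(1))\,h_j\alpha_j^3/(3|G|^2).$$
So $|\alpha_j|$ increases. Considering $\alpha_j^{-2}$ and $\ln|\alpha_j|$, we find
$$\sum_{k_3\le j<k}h_j\le Cn\ell^{-10},\qquad\sum_{k_3\le j<k}h_j\mu_j^2\le C\ell.$$
Every other coordinate of the bracket is at most $C\ell^{9/2}n^{-3/2}+C\ell\mu_j^2/n$. Summing this proves (18).

Thus $s_T=(1+o(1))s^*$, and $\ln T=(1+o(1))s^*$ by (11). Also $|V_T|\le C$. The only alternative left in (8) is $|w_{T,1}|>L^{-2}$, and then $|w_{T,1}|\le2L^{-2}$ because one step is small. The bound on $Q_j$, together with (17) and (18), gives $(w_k,u)=o(1)$ for $k_2\le k\le T$.

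*Capture.* By (3), w.h.p. $|\sum_{j<k}\xi_j|\le\ell\sqrt n\,k^{2/3}$ for all $k$. Since $T\ge e^{n/(2\ell)}$, Lemma 7 applies on $[T,\infty)$ with $\vartheta=1$ and $|U_k|\asymp k$. So $f_k$ is one fixed dictatorship for all $k\ge Te^{C\ell^2}$, and $(w_k,u)=o(1)$ throughout. The function $f_T$ is not a dictatorship, because $\mu_T\le2L^{-2}$. Hence $\ln\tau=\ln T+O(\ell^2)$. ∎

### Proof of Theorem 2

Choose a fixed $\delta\in(0,1)$ with $B\ge(1+2\delta)\ell/(2s^*)$. Put
$$s^\circ=\frac{(1+\delta)\ell}{2B}\le\frac{1+\delta}{1+2\delta}\,s^*.$$
Equation (9) does not change when $u$ is replaced by $-u$, so we may assume $Q_{k_2}>0$. Define
$$\widetilde Q_k=Q_{k_2}+\sum_{k_2\le j<k}h_j\chi_jBQ_j.$$

*Induction.* We show that, for $k\le T$ with $s_k\le s^\circ$,
$$|Q_k-\widetilde Q_k|\le\ell^{-1/2}\widetilde Q_k,\tag{19}$$
and that the step $k$ is good if $k<T$. Assume this before $k$. Then $\widetilde Q_j$ increases, and $I_j\le C\widetilde Q_j\le CA$ for $j\le k$. By (12) we have $\Gamma_k\le C$. By (13) we have $\|D_j\|_\infty\le CAn^{-1/2}$ for $j\le k$. With (12), this proves that $k$ is good if $k<T$.

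Lemma 5(a) now gives $\rho_j\le CL^2/n$. Since $nB\ge\ell^2/2$ and $Q_{k_2}\ge L^{-1}n^{-1/2}$,
$$A\sqrt B\rho_j\le CL^4\ell^{-1}BQ_{k_2}.$$
So (14) and Lemma 5(b) give $|D_j|\le CL^3\widetilde Q_j$.

Apply Lemma 5(c) to $\varphi(x)=x^3(1-\sigma_jg_1^2x^2)^{-3/2}$. This gives $|(\bar V_j^3,u)|\le CL\ell n^{-3/2}$, and hence
$$|(V_j^3,u)|\le\frac{C\ell}n\big(L^3\widetilde Q_j+|N_j-G|\big).$$
Note that $\ell/n\le2B/\ell$, and that $Q_{k_2}\le\widetilde Q_j\le2Q_j$ for $j<k$. Sum the inner product of (9) with $u$, and use (10), (15), (16) and Lemma 5(d). We obtain
$$|Q_k-\widetilde Q_k|\le CL^4\ell^{-1}I_k+3\ell^{-3}n^{-1/2}\le\ell^{-1/2}\widetilde Q_k,$$
which is (19).

*Arrival.* By (19), $\Delta\ln\widetilde Q_j=(1+o(1))\chi_jBh_j$. While $\widetilde Q_j\le1/L$ we have $\chi_j=1-o(1)$. Unless $T$ comes first, $\widetilde Q$ therefore passes $1/L$ by the time $s=(1+o(1))\ell/(2B)$, and passes $2A$ after a further time $O(\ln L/B)$. But $Q_k\le A$ for $k<T$. Hence $s_T\le s^\circ$.

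By (11), $\ln T\le C\ell/B\le Cn/\ell$. Also $\mu_T\le C\sqrt{\ell/n}$. So (8) forces $|V_T|>A$. On the other hand, (9) shows that the component of $V_T$ orthogonal to $u$ has length at most
$$|V_{k_2}|+Cs_T\,\ell/n+o(1)\le C.$$
Thus $|w_T-u|\le C/A=o(1)$.

*Persistence.* Let $B\ge1/K$. Doob's inequality on dyadic blocks shows that w.h.p. $|\sum_{j<k}\xi_j|\le k/\ell$ for all $k\ge k_2$. Put $U_k=W_T+\sum_{T\le j<k}M(W_j)$. Then $|U_k-W_k|\le C|U_k|/\ell$.

Let $b_k$ be the tangent of the angle between $U_k$ and $u$. While this angle is at most $\pi/4$, we have $\|w_k\|_3\le b_k+o(1)$. By Lemma 6, $M(W_k)$ is then the sum of a positive multiple of $U_k$, a vector $\alpha u$ with $\alpha\ge1/C$, and an error $O(b_k^{3/2})+o(1)$. Therefore
$$(U_{k+1},u)\,\Delta b_k\le-b_k/C+Cb_k^{3/2}+o(1).$$
For any small fixed $b^*$, the right side is negative when $b^*/2\le b_k\le b^*$. Since $b_T=o(1)$ and each step is $o(1)$, the level $b^*$ is never passed. ∎

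## 9. Decision-directed algorithm with constant gain

*Proof of Theorem 3.* By rotation invariance take $O=I$. Here $B=0$. The vectors $W_k=\widehat W_k/\gamma$ satisfy
$$W_{k+1}=W_k+\big(\operatorname{sgn}(W_k,Y_k)-\gamma(W_k,Y_k)\big)Y_k=(1-\gamma)W_k+M(W_k)+\xi_k.$$
The $\xi_k$ are again martingale differences, and their coordinates are uniformly subgaussian while $r_k\le C/\gamma$. Put $\Pi_0=1/\gamma$, $V_k=W_k/\Pi_k$ and
$$\Pi_{k+1}=\Pi_k(1-\gamma+\lambda_k/r_k)=(1-\gamma)\Pi_k+\lambda_k/|V_k|.\tag{20}$$
Let $T$ be the first step at which $W_k$ is not regular, or $|V_k|\notin[\frac12,2]$, or $k\ge n/(\gamma\ell)$. We may assume $\frac12\le|V_0|\le2$. Then $r_k\asymp\Pi_k\asymp1/\gamma$ for $k\le T$.

*Absence of resonance.* For fixed $Y_k=y$, the map $W_k\mapsto W_{k+1}$ keeps the component orthogonal to $y$ and sends $S=(W_k,y)$ to $(1-\gamma n)S+n\operatorname{sgn}S$. So it is injective, it has Jacobian $1-\gamma n$, and its image lies in $\{|(W,y)|\ge n\}$. As in Lemma 3, the law of $W_k$ weighted by $\exp\sum_{0<l\le k}\omega(W_l)$ has density at most $(1-\gamma n)^{-k}(\gamma\sqrt n)^n$.

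On the event $T=k$, Lemma 1 gives
$$\sum_{0<l<k}\omega(W_l)+k\ln(1-\gamma n)\ge n\ln\frac{\Pi_k}{\Pi_0}-C-Ck(L\gamma+n^2\gamma^2)\ge-Cn.$$
By the volume bound of Lemma 2, the event that $T=k$ and $W_k$ is resonant has probability at most $(C/\sqrt L)^n$. There are only polynomially many $k$, so w.h.p. $W_T$ is not resonant.

*The leader.* Equation (9) holds with $B=0$ and $h_k=c/(\Pi_{k+1}|V_k|)\asymp\gamma$. W.h.p. all partial sums of its last term have maximum norm at most
$$\ell\sqrt{n\gamma}+Cn(L\gamma)^{3/4}\le n^{-1/2-2\delta}$$
for some fixed $\delta\in(0,\frac18)$, because $a>2$. The Gaussian vector $G=V_0$ satisfies Lemma 5(a), by the moment calculations of Step 4, and $|G|=1+o(1)$.

Count $s_k$ and $\sigma_k$ from step 0, and put $D_k=V_k-\bar V_k$. The Gronwall argument for (13) now gives $\|D_k\|_\infty\le C\Gamma_k^Cn^{-1/2-2\delta}$, which implies (17). The separation of the leader at step $k_3$ follows from (17) as before, and the proof of (18) is unchanged.

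Throughout these stages $|V_k|=1+o(1)$ and $\lambda_k=c+o(1)$. So (20) gives $h_k=(1+o(1))\gamma$ for $k\ge L/\gamma$, and (11) is replaced by $s_k=(1+o(1))\gamma k+O(L)$. In particular the limit $n/(\gamma\ell)$ is not reached. Hence
$$T=(1+o(1))s^*/\gamma,\qquad L^{-2}<|w_{T,1}|\le2L^{-2},\qquad\|w_T'\|_\infty=\tilde O(n^{-1/2}).$$
No source is recovered exactly up to step $T$, since $\mu_k\le2L^{-2}$.

*Capture.* Define $U_k$ as in Lemma 7 with $\vartheta=1-\gamma$. Then $|U_k|\le C/\gamma$, and
$$W_k-U_k=\sum_{T\le j<k}\vartheta^{k-1-j}\xi_j .$$
Apply Azuma's inequality to each coordinate, stopping if $|W_j-U_j|>1/\gamma$. W.h.p., for all $T\le k\le n^b$,
$$|W_k-U_k|\le\ell\sqrt{n/\gamma}=o(\varepsilon/\gamma).$$
Since $(M,w)\ge1/C$, induction gives $|U_{k+1}|\ge\vartheta|U_k|+1/C$, and so $|U_k|\asymp1/\gamma$. Lemma 7 shows that the first source is recovered exactly from step $T+C\ell^2/\gamma$ up to step $n^b$. ∎

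## References

[1] Zuev Yu.A., "Accelerated perceptron": a self-learning linear decision algorithm.

[2] Pierce W.H., Failure-Tolerant Computer Design, Academic Press, New York, 1965.

[3] Zuev Yu.A., Ivanov S.K., The voting as a way to increase the decision reliability, J. Franklin Inst., 336(2) (1999) 361-378.

[4] Li H., Yu B., Error rate bounds and iterative weighted majority voting for crowdsourcing, arXiv:1411.4086.

[5] Frei S., Zou D., Chen Z., Gu Q., Self-training converts weak learners to strong learners in mixture models, arXiv:2106.13805.

[6] Wu Y., Zhou H.H., Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations, arXiv:1908.10935.

[7] Weinberger N., Shayevitz O., Self-predicting Boolean functions, arXiv:1801.04103.

[8] Sato Y., A method of self-recovering equalization for multilevel amplitude-modulation systems, IEEE Trans. Commun., 23 (1975) 679-682.

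[9] Mazo J.E., Analysis of decision-directed equalizer convergence, Bell Syst. Tech. J., 59 (1980) 1857-1876.

[10] Benveniste A., Goursat M., Ruget G., Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications, IEEE Trans. Automat. Control, 25 (1980) 385-399.

[11] Ding Z., Kennedy R.A., Anderson B.D.O., Johnson C.R., Local convergence of the Sato blind equalizer and generalizations under practical constraints, IEEE Trans. Inform. Theory, 39 (1993) 129-144.

[12] Papadias C.B., Slock D.T.M., On the decision-directed equalization of constant modulus signals, Proc. Asilomar Conf. on Signals, Systems and Computers, 1994.

[13] Delfosse N., Loubaton P., Adaptive blind separation of independent sources: a deflation approach, Signal Processing, 45 (1995) 59-83.

[14] Ben Arous G., Gheissari R., Jagannath A., Online stochastic gradient descent on non-convex losses from high-dimensional inference, J. Mach. Learn. Res., 22(106) (2021) 1-51.

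[15] Ricci F., Bardone L., Goldt S., Feature learning from non-Gaussian inputs: the case of Independent Component Analysis in high dimensions, arXiv:2503.23896.

[16] Rudelson M., Vershynin R., The Littlewood–Offord problem and invertibility of random matrices, Adv. Math., 218 (2008) 600-633.

[17] Klartag B., Sodin S., Variations on the Berry–Esseen theorem, Theory Probab. Appl., 56 (2012) 403-419.

[18] Petrov V.V., Sums of Independent Random Variables, Springer, Berlin, 1975.

[19] Freedman D.A., On tail probabilities for martingales, Ann. Probab., 3 (1975) 100-118.

[20] Chen L.H.Y., Fang X., Shao Q.-M., From Stein identities to moderate deviations, Ann. Probab., 41(1) (2013) 262-293.

[21] Goldstein L., Bounds on the constant in the mean central limit theorem, Ann. Probab., 38 (2010) 1672-1689.
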